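\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}[section]
\newtheorem*{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Id}{\mathbf{I}_d}
\newcommand{\CPI}{C_{\mathsf{PI}}}

\title{A short proof of the spectral gap bounds for the random walk Metropolis on well-conditioned distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hird and Livingstone that the spectral gap of the random walk Metropolis is of order $1/(\kappa d)$ on well-conditioned targets whose Hessian varies little. The hard half is the lower bound. Existing proofs go through isoperimetry and Cheeger's inequality, or construct a smoothing kernel with bounded Fisher information. We need neither. Averaging suprema over balls turns any bounded test function into a Lipschitz one, to which the classical Poincar\'e inequality applies. All that is asked of the chain is that transitions from nearby points overlap. The argument covers every dimension and step-size, and improves both sides of the stated bound. We also give brief proofs of two accompanying bounds on the condition number after linear preconditioning.
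\end{abstract}

\section{Introduction}

Markov chain Monte Carlo (MCMC) estimates expectations by simulating a chain that leaves the distribution of interest invariant. The random walk Metropolis (RWM) is the oldest such method \citep{metropolis:53}, and its spectral gap $\gamma$ is a standard measure of how much simulation is required. Linear preconditioning changes coordinates so as to lower the condition number $\kappa$ of the target. To certify that this helps, one needs an upper bound on the gap before the change and a lower bound after it.

\citet[Theorem~16]{hird:25} provide both. Suppose that the potential on $\R^d$ is $m$-strongly convex and $M$-smooth, and that its Hessians at any two points differ by at most $m\epsilon$ in norm. Their theorem states that for proposal variance $\sigma^2=\xi/(Md)$, with any $\xi>0$,
\begin{equation}\label{eq:HL}
\frac{C\xi e^{-2\xi}}{\kappa d}\leq\gamma\leq\frac{(1+2\epsilon)\xi}{2\kappa d},
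\qquad \kappa=\frac{M}{m},\quad C=1.972\times10^{-4}.
\end{equation}
The upper bound comes from a single test function. The difficulty lies in the lower bound, which they quote from the isoperimetric analysis of \citet{andrieu:24}. Recently \citet{andrieu:26} obtained lower bounds of the same order without isoperimetry, by building a differentiable smoothing kernel whose quadratic form is controlled by that of the RWM.

In this paper we prove both halves of \eqref{eq:HL} directly. We assume no previous result about the RWM or about conductance. Beyond standard real analysis, the one fact that we cite is the Poincar\'e inequality for a strongly log-concave measure.

\subsection{Notation}

Throughout, $\Pi$ is a probability measure on $\R^d$ with density $\pi\propto e^{-U}$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\nu$ for the norm of $L^2(\nu)$. The Loewner order is $\preceq$, the eigenvalues of $\nabla^2U(x)$ are $\lambda_1(x)\geq\dots\geq\lambda_d(x)$, and $\mathcal{N}(\cdot\,;x,\Sigma)$ is the Gaussian density with mean $x$ and covariance $\Sigma$.

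A $\Pi$-invariant Markov kernel $P$ has Dirichlet form
\begin{equation}\label{eq:dirichlet}
\mathcal{E}(P,f):=\int f\,(f-Pf)\,d\Pi=\frac12\iint\big(f(y)-f(x)\big)^2P(x,dy)\,\Pi(dx).
\end{equation}
Its (right) spectral gap $\gamma$ is the infimum of $\mathcal{E}(P,f)/\Var_\pi(f)$ over non-constant $f\in L^2(\Pi)$. Numbered results in other papers are cited from their arXiv texts where these exist.

\subsection{Main contributions}

Our first result concerns an arbitrary Markov kernel.

\begin{result}
If $\Pi$ has Poincar\'e constant $\CPI$, and transitions from any two points within distance $R$ share mass at least $\eta$, then $\gamma$ is at least a universal multiple of $\eta\min\{1,R^2/\CPI\}$.
\end{result}

This is Theorem~\ref{thm:transfer}. It rests on Lemma~\ref{lem:lipschitz}, an elementary statement about Lipschitz approximation which is the new step in our proof. For the RWM we can take $R=\sigma$, which leads to the following.

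\begin{result}
The bounds \eqref{eq:HL} hold with $Ce^{-2\xi}$ raised to $e^{-\xi}/108$ and with $1+2\epsilon$ lowered to $1+\epsilon$.
\end{result}

The formal statement is Theorem~\ref{thm:main}. Its complete proof occupies Appendices~\ref{proof:lipschitz}--\ref{proof:main}. The other theorems of \citet{hird:25} bound the condition number after preconditioning. In Section~\ref{subsec:preconditioning} we shorten the proofs of two of them and correct the third.

\section{Spectral gaps in Markov chain Monte Carlo}

\subsection{The random walk Metropolis}

From the state $x$ the RWM proposes $y\sim\mathcal{N}(x,\sigma^2\Id)$ and moves there with probability $\alpha(x,y):=\min\{1,e^{U(x)-U(y)}\}$. Otherwise it stays at $x$. Its kernel $P$ is $\Pi$-reversible, and accepted moves have the sub-probability density
\[
p(x,y):=\alpha(x,y)\,\mathcal{N}(y;x,\sigma^2\Id).
\]

\subsection{Well-conditioned distributions and the Poincar\'e inequality}

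\begin{ass}\label{ass:well}
The potential $U$ is $C^2$, with $m:=\inf_x\lambda_d(x)>0$ and $M:=\sup_x\lambda_1(x)<\infty$.
\end{ass}

Then $\kappa:=M/m=\sup_x\|\nabla^2U(x)\|\sup_x\|\nabla^2U(x)^{-1}\|$, as in \citet{hird:25}. The upper bound in \eqref{eq:HL} needs $m$ to be the best constant, since it would fail for a Gaussian target if $m$ could be taken arbitrarily small. Our proof of the lower bound works for any $0<m\leq M$ with $m\Id\preceq\nabla^2U\preceq M\Id$.

We say that $\Pi$ satisfies a \emph{Poincar\'e inequality} with constant $\CPI$ if
\begin{equation}\label{eq:poincare}
\Var_\pi(h)\leq\CPI\,\E_\pi\big[\|\nabla h\|^2\big]
\end{equation}
for all bounded Lipschitz $h$. The gradient exists almost everywhere by Rademacher's theorem. If $U\in C^2$ and $\nabla^2U\succeq m\Id$, then \eqref{eq:poincare} holds with $\CPI=1/m$ \citep[Theorem~4.1]{brascamp:76}. That reference treats $C^1$ functions, and the Lipschitz case follows by mollification and bounded convergence.

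\subsection{Existing proofs of the lower bound}

The proof of \citet{andrieu:24} starts from a bound on the isoperimetric profile of $\Pi$ and converts it into a three-set inequality. This is combined with the overlap of nearby transitions to bound the conductance, and Cheeger's inequality \citep{lawler:88} then bounds the gap. \citet{goyal:25} and \citet{liu:26} extend this route to targets that satisfy only \eqref{eq:poincare}.

The closest work to ours is \citet{andrieu:26}. They write $f=Sf+(f-Sf)$ for a smoothing kernel $S$, apply \eqref{eq:poincare} to $Sf$, and control the remainder by the Dirichlet form. We use the same division into a regular part and a remainder. Their kernel must satisfy a score identity, a uniform Fisher information bound and a comparison of quadratic forms with $P$. The obvious candidate, the law of an accepted move, has a score involving $\nabla U(x)$, which is unbounded under Assumption~\ref{ass:well}. They therefore establish a weak differentiation lemma and then construct and estimate a special kernel (their Sections 3, 4.3 and 4.4).

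Our regular part is a nonlinear function of $f$, and its gradient bound comes from an inclusion of balls. No transition density is differentiated, so the size of $\nabla U$ plays no role and no auxiliary kernel is needed.

\section{Spectral gap bounds by Lipschitz approximation}

\subsection{Averaging suprema over balls}

\begin{lem}\label{lem:lipschitz}
Let $0<\rho<R$, and let $f,g:\R^d\to\R$ be bounded functions such that
\begin{equation}\label{eq:pointwise}
|f(x)-f(x')|\leq g(x)+g(x')\qquad\text{whenever }\|x-x'\|\leq R.
\end{equation}
Then there is a bounded Lipschitz function $h$ with $|f-h|\leq g$ everywhere and $\|\nabla h\|\leq2g/\rho$ almost everywhere.
\end{lem}

For a proof see Appendix~\ref{proof:lipschitz}. The value $h(x)$ is the supremum of $f-g$ over the ball of radius $r$ about $x$, averaged over $r\in[0,\rho]$. Moving the centre by $t$ raises the supremum no more than enlarging the radius by $t$ does, and the effect of enlarging the radius telescopes in the average.

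\begin{rem}
Condition \eqref{eq:pointwise} is a fixed-scale version of the pointwise inequality of \citet{hajlasz:96}. Suprema over growing balls are familiar from co-area inequalities on metric spaces \citep{bobkov:97}. Averaging over the radius to gain Lipschitz regularity is used for ball \emph{means} on doubling spaces by \citet[Proposition~3.2]{adamowicz:20}. With suprema no volume comparison enters, and the constant is free of the dimension.
\end{rem}

\subsection{From close coupling to a spectral gap}

\begin{ass}\label{ass:coupling}
There are $R,\eta>0$ such that, whenever $\|x-x'\|\leq R$, some measure $\nu$ of total mass at least $\eta$ satisfies both $\nu\leq P(x,\cdot)$ and $\nu\leq P(x',\cdot)$.
\end{ass}

Equivalently, the two transition laws are within $1-\eta$ in total variation. This is the \emph{close coupling} condition of \citet[Definition~2]{andrieu:24}.

\begin{thm}\label{thm:transfer}
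Let $\Pi$ satisfy \eqref{eq:poincare}, and let $P$ be a $\Pi$-invariant Markov kernel satisfying Assumption~\ref{ass:coupling}. Then
\[
\gamma\geq\frac{\eta}{2\big(1+2\sqrt{\CPI}/R\big)^2}.
\]
\end{thm}

For a proof see Appendix~\ref{proof:transfer}. Close coupling gives \eqref{eq:pointwise} with $g$ a multiple of the root mean square change in $f$ over one step, and $\|g\|_\Pi^2$ is then a multiple of the Dirichlet form.

\subsection{Two-sided bounds for the random walk Metropolis}

\begin{lem}\label{lem:overlap}
Let $U\in C^2$ satisfy $\nabla^2U\preceq M\Id$ with $M>0$, and let $\sigma^2=\xi/(Md)$ with $\xi>0$. Then the RWM satisfies Assumption~\ref{ass:coupling} with $R=\sigma$ and $\eta=\frac12e^{-(3+\xi)/2}$.
\end{lem}

The proof in Appendix~\ref{proof:overlap} merges the close coupling and acceptance rate arguments of \citet{andrieu:24} into one use of Jensen's inequality. The upper bound on the gap uses the following hypothesis from \citet{hird:25}.

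\begin{ass}\label{ass:variation}
For some $\epsilon\geq0$ and all $x,y\in\R^d$ we have $\|\nabla^2U(x)-\nabla^2U(y)\|\leq m\epsilon$.
\end{ass}

\begin{thm}\label{thm:main}
Let $\Pi$ satisfy Assumption~\ref{ass:well} and let $\xi>0$. The spectral gap of the RWM with proposal variance $\sigma^2=\xi/(Md)$ satisfies
\[
\gamma\geq\frac{\xi e^{-\xi}}{108}\cdot\frac{1}{\kappa d}.
\]
If Assumption~\ref{ass:variation} also holds, then
\[
\gamma\leq(1+\epsilon)\frac{\xi}{2}\cdot\frac{1}{\kappa d}.
\]
\end{thm}

For a proof see Appendix~\ref{proof:main}. Since $1/108>46\,C$, the theorem implies \eqref{eq:HL} for all $d$, $\xi$ and $\epsilon$. Our upper bound follows the linear test function and Cram\'er--Rao argument of \citet{hird:25} and \citet{andrieu:24}, with a more direct choice of direction.

\subsection{Linear preconditioning}\label{subsec:preconditioning}

After the change of variables $x\mapsto Lx$ the condition number is
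\[
\tilde\kappa=\sup_x\|L^{-T}\nabla^2U(x)L^{-1}\|\,\sup_x\|L\nabla^2U(x)^{-1}L^T\|.
\]
This depends on $L$ only through $L^TL$, so we follow \citet{hird:25} in taking $L$ symmetric positive definite. Let its eigenvalues be $s_1\geq\dots\geq s_d$, with orthonormal eigenvectors $u_i$. Let $v_i(x)$ be orthonormal eigenvectors of $\nabla^2U(x)$ for the eigenvalues $\lambda_i(x)$.

\begin{prop}\label{prop:kappa}
Let $\Pi$ satisfy Assumption~\ref{ass:well}, and let $\epsilon\geq0$ and $\delta\in[0,1]$.
\begin{enumerate}
\item[(i)] If $(1+\epsilon)^{-1}\leq\lambda_i(x)/s_i^2\leq1+\epsilon$ and $v_i(x)^Tu_i\geq1-(1-\sqrt{1-\delta})^2$ for all $i$ and $x$, then
\[
\tilde\kappa\leq(1+\epsilon)^2(1+\delta\tau)^4,\qquad\text{where }\tau^2:=\sum_is_i^2\sum_is_i^{-2}.
\]
\item[(ii)] If $\|\nabla^2U(x)-L^2\|\leq\epsilon s_d^2$ for all $x$, then $\tilde\kappa\leq(1+\epsilon)(1+\epsilon s_d^2/m)$. When $\epsilon<1$ we also have $\tilde\kappa\leq(1+\epsilon)/(1-\epsilon)$.
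\end{enumerate}
\end{prop}

For a proof see Appendix~\ref{proof:kappa}. Part (i) is Theorem~3 of \citet{hird:25}, and part (ii) sharpens their Theorem~5, which has $s_1$ in place of $s_d$.

\begin{rem}
Their Theorem~4, as stated in the arXiv text, deduces the bound in (i) from the hypothesis of (ii). It takes $\delta=1-(1-2\epsilon/(\Delta s_d^2))^2$, where $\Delta>0$ is the least gap between eigenvalues of $L^2$. This fails for
\[
U(x)=t^2\big(2x_1^2+x_2^2/2-\epsilon\cos x_2\big),\qquad L=t\,\mathrm{diag}(2,1),\qquad 0<\epsilon<1.
\]
Here $\tilde\kappa=(1+\epsilon)/(1-\epsilon)$ for every $t>0$, whereas the claimed bound tends to the smaller value $(1+\epsilon)^2$ as $t\to\infty$. The last bound in (ii) is a replacement that needs no eigengap, and this example attains it.
\end{rem}

\section{Discussion}

\subsection{Consequences for preconditioning}

Suppose that Assumptions~\ref{ass:well} and~\ref{ass:variation} hold, and that the RWM is tuned with the same $\xi$ before and after preconditioning, using the relevant smoothness constant each time. By Theorem~\ref{thm:main} the gap increases whenever $\kappa>54e^{\xi}(1+\epsilon)\tilde\kappa$. The corresponding factor obtained from \eqref{eq:HL} is about $2535\,e^{2\xi}(1+2\epsilon)$.

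\subsection{Extensions and limitations}

Convexity enters the lower bound only through \eqref{eq:poincare}, and Theorem~\ref{thm:transfer} needs no smoothness at all. From the same two hypotheses, the conductance argument in \citet[Propositions~3.2 and~3.4]{liu:26} gives a gap of order $\eta^2R^4/\CPI^2$ for small $R$, against $\eta R^2/\CPI$ here.

For example, let $U$ be the sum of an $M$-smooth function and an $\ell$-Lipschitz function, and let $\sigma\sqrt d\leq\min\{1/(2\sqrt M),1/(16\ell)\}$. Lemma~4.1 of \citet{liu:26} gives Assumption~\ref{ass:coupling} for the RWM with $\eta=1/4$ and any $R<\sigma/4$. Under \eqref{eq:poincare} we obtain
\[
\gamma\geq\frac{\sigma^2}{8(\sigma+8\sqrt{\CPI})^2}.
\]
This confirms the conjecture in their Remark~4.3 that the $\sigma^4$ scaling of their bound is not intrinsic. Potentials with bounded or Lipschitz gradient were already treated by \citet{andrieu:26}.

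Our argument bounds only the spectral gap. The longer proof of \citet{andrieu:24} also controls the conductance profile, and so gives better mixing time bounds from poor initialisations than the gap alone can provide.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:lipschitz}}\label{proof:lipschitz}

Define
\[
S_r(x):=\sup_{\|w-x\|\leq r}\{f(w)-g(w)\},\qquad h(x):=\frac1\rho\int_0^\rho S_r(x)\,dr.
\]
The integral exists because $S_r(x)$ is bounded and non-decreasing in $r$. For $0\leq r\leq R$ we have
\begin{equation}\label{eq:sandwich}
f(x)-g(x)\leq S_r(x)\leq f(x)+g(x),
\end{equation}
where the first inequality takes $w=x$ and the second is \eqref{eq:pointwise}. Averaging over $r$ gives $|f-h|\leq g$.

Now let $t:=\|x'-x\|\leq R-\rho$. The ball of radius $r$ about $x'$ lies in the ball of radius $r+t$ about $x$, so $S_r(x')\leq S_{r+t}(x)$. Hence, by \eqref{eq:sandwich},
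\[
\rho\,\big(h(x')-h(x)\big)\leq\int_0^\rho\big(S_{r+t}(x)-S_r(x)\big)\,dr
=\int_0^t\big(S_{\rho+r}(x)-S_r(x)\big)\,dr\leq2g(x)\,t.
\]
Since $g$ is bounded and $x,x'$ can be exchanged, $h$ is Lipschitz. If $h$ is differentiable at $x$, letting $x'\to x$ along the direction of $\nabla h(x)$ gives $\|\nabla h(x)\|\leq2g(x)/\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:transfer}}\label{proof:transfer}

Both $\Var_\pi$ and $\mathcal{E}(P,\cdot)$ are continuous on $L^2(\Pi)$, so it suffices to consider a bounded Borel function $f$. Set
\[
g(x):=\eta^{-1/2}\,\|f-f(x)\|_{P(x,\cdot)}.
\]
Then $g$ is bounded and Borel, and $\|g\|_\Pi^2=2\mathcal{E}(P,f)/\eta$ by \eqref{eq:dirichlet}. For $\|x-x'\|\leq R$ take $\nu$ from Assumption~\ref{ass:coupling}. The triangle inequality in $L^2(\nu)$ gives
\[
\sqrt\eta\,|f(x)-f(x')|\leq\|f-f(x)\|_\nu+\|f-f(x')\|_\nu\leq\sqrt\eta\,\big(g(x)+g(x')\big),
\]
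which is \eqref{eq:pointwise}. For $0<\rho<R$, take $h$ from Lemma~\ref{lem:lipschitz} and apply \eqref{eq:poincare} to it:
\[
\sqrt{\Var_\pi(f)}\leq\|f-h\|_\Pi+\sqrt{\Var_\pi(h)}\leq\Big(1+\frac{2\sqrt{\CPI}}{\rho}\Big)\|g\|_\Pi.
\]
Squaring and letting $\rho\uparrow R$ completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:overlap}}\label{proof:overlap}

Let $\|x-x'\|\leq\sigma$, and take $\nu(dy):=\min\{p(x,y),p(x',y)\}\,dy$. By symmetry we may assume $U(x)\leq U(x')$, so that $\alpha(x',y)\geq\alpha(x,y)$ for all $y$. Write $x'=x+\sigma u$ and $y=x+\sigma z$, where $\|u\|\leq1$. The proposal densities satisfy
\[
\frac{\mathcal{N}(y;x',\sigma^2\Id)}{\mathcal{N}(y;x,\sigma^2\Id)}=e^{u^Tz-\|u\|^2/2}\geq e^{-|u^Tz|-1/2}.
\]
On the set $A:=\{z:\nabla U(x)^Tz\leq0\}$, Taylor's theorem gives $U(y)-U(x)\leq M\sigma^2\|z\|^2/2=\xi\|z\|^2/(2d)$. So for $z\in A$,
\[
\min\{p(x,y),p(x',y)\}\geq e^{-\phi(z)}\,\mathcal{N}(y;x,\sigma^2\Id),\qquad\phi(z):=\frac12+|u^Tz|+\frac{\xi\|z\|^2}{2d}.
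\]
Let $Z\sim\mathcal{N}(0,\Id)$. Since $\phi$ is even and $A\cup(-A)=\R^d$,
\[
\nu(\R^d)\geq\E\big[e^{-\phi(Z)}\mathbf{1}_A(Z)\big]\geq\tfrac12\E\big[e^{-\phi(Z)}\big]\geq\tfrac12e^{-\E[\phi(Z)]}\geq\tfrac12e^{-(3+\xi)/2}.
\]
The last two steps use Jensen's inequality, $\E|u^TZ|\leq1$ and $\E\|Z\|^2=d$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\emph{Lower bound.} Apply Theorem~\ref{thm:transfer} with $\CPI=1/m$ and with $R,\eta$ from Lemma~\ref{lem:overlap}. As $m\sigma^2=\xi/(\kappa d)\leq\xi$,
\[
\gamma\geq\frac{e^{-(3+\xi)/2}}{4}\cdot\frac{m\sigma^2}{(2+\sigma\sqrt m)^2}
\geq\frac{e^{-(3+\xi)/2}}{4(2+\sqrt\xi)^2}\cdot\frac{\xi}{\kappa d}.
\]
It remains to note that $(2+\sqrt\xi)^2\leq6+3\xi\leq6e^{\xi/2}$ and $24e^{3/2}<108$.

\emph{Upper bound.} Fix $y\in\R^d$ and a unit eigenvector $v$ of $\nabla^2U(y)$ for $\lambda_d(y)$. Let $f(x):=v^T(x-\E_\pi[X])$. Bounding $\alpha$ by one in \eqref{eq:dirichlet} gives $\mathcal{E}(P,f)\leq\sigma^2/2$. Write $\partial_vU:=v^T\nabla U$. Integration by parts and Assumption~\ref{ass:variation} give
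\[
\E_\pi[f\,\partial_vU]=1,\qquad\E_\pi\big[(\partial_vU)^2\big]=\E_\pi\big[v^T\nabla^2U\,v\big]\leq\lambda_d(y)+m\epsilon.
\]
There are no boundary terms, because $\pi$ has Gaussian decay and $\nabla U$ grows at most linearly. By the Cauchy--Schwarz inequality, $1\leq\Var_\pi(f)\,(\lambda_d(y)+m\epsilon)$. Therefore $\gamma\leq\sigma^2(\lambda_d(y)+m\epsilon)/2$, and the infimum over $y$ gives $\gamma\leq(1+\epsilon)m\sigma^2/2=(1+\epsilon)\xi/(2\kappa d)$. \qed

\subsection{Proof of Proposition~\ref{prop:kappa}}\label{proof:kappa}

Fix $x$ and write $H:=\nabla^2U(x)$.

(i) In the basis $(u_i)$ the matrix $L$ is diagonal and $H=ODO^T$, where $D$ is diagonal with entries $\lambda_i(x)$ and $O_{ij}=u_i^Tv_j(x)$ is orthogonal. Put $a:=1-\sqrt{1-\delta}\in[0,1]$, so that $\delta=a(2-a)$. Then $0\leq1-O_{ii}\leq a^2\leq\delta$, and for $j\neq i$,
\[
O_{ij}^2\leq1-O_{ii}^2\leq a^2(2-a^2)\leq a^2(2-a)^2=\delta^2.
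\]
Thus $T:=L^{-1}OL$ and $T^{-1}=L^{-1}O^TL$ both lie within $\delta\tau$ of $\Id$ in the norm $\|\cdot\|_F$, and so have operator norm at most $1+\delta\tau$. Now $L^{-1}HL^{-1}=T(L^{-1}DL^{-1})T^T$, and the middle factor and its inverse have norm at most $1+\epsilon$. Hence $L^{-1}HL^{-1}$ and its inverse have norm at most $(1+\epsilon)(1+\delta\tau)^2$.

(ii) The hypothesis, together with $s_d^2\Id\preceq L^2$ and $m\Id\preceq H$, gives
\[
(1-\epsilon)L^2\preceq H\preceq(1+\epsilon)L^2,\qquad L^2\preceq H+\epsilon s_d^2\Id\preceq(1+\epsilon s_d^2/m)H.
\]
Multiplying on both sides by $L^{-1}$ bounds the spectrum of $L^{-1}HL^{-1}$ and proves both claims. \qed

\begin{thebibliography}{11}

\bibitem[Adamowicz et~al.(2020)]{adamowicz:20}
T.~Adamowicz, A.~Kijowski and E.~Soultanis.
Asymptotically mean value harmonic functions in doubling metric measure spaces.
arXiv:2005.13902, 2020.

\bibitem[Andrieu et~al.(2024)]{andrieu:24}
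C.~Andrieu, A.~Lee, S.~Power and A.~Q. Wang.
Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles.
\emph{Annals of Applied Probability}, 34(4), 2024. arXiv:2211.08959.

\bibitem[Andrieu and Power(2026)]{andrieu:26}
C.~Andrieu and S.~Power.
A direct approach to transferring Poincar\'e inequalities from diffusions to Markov chains.
arXiv:2612.42881, 2026.

\bibitem[Bobkov and Houdr\'e(1997)]{bobkov:97}
S.~G. Bobkov and C.~Houdr\'e.
Some connections between isoperimetric and Sobolev-type inequalities.
\emph{Memoirs of the American Mathematical Society}, 129(616), 1997.

\bibitem[Brascamp and Lieb(1976)]{brascamp:76}
H.~J. Brascamp and E.~H. Lieb.
On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation.
\emph{Journal of Functional Analysis}, 22(4):366--389, 1976.

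\bibitem[Goyal et~al.(2025)]{goyal:25}
A.~Goyal, G.~Deligiannidis and N.~Kantas.
Mixing time bounds for the Gibbs sampler under isoperimetry.
Preprint, 2025.

\bibitem[Haj{\l}asz(1996)]{hajlasz:96}
P.~Haj{\l}asz.
Sobolev spaces on an arbitrary metric space.
\emph{Potential Analysis}, 5(4):403--415, 1996.

\bibitem[Hird and Livingstone(2025)]{hird:25}
M.~Hird and S.~Livingstone.
Quantifying the effectiveness of linear preconditioning in Markov chain Monte Carlo.
\emph{Journal of Machine Learning Research}, 26(119):1--51, 2025. arXiv:2312.04898.

\bibitem[Lawler and Sokal(1988)]{lawler:88}
G.~F. Lawler and A.~D. Sokal.
Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality.
\emph{Transactions of the American Mathematical Society}, 309(2):557--580, 1988.

\bibitem[Liu and Tong(2026)]{liu:26}
S.~Liu and X.~T. Tong.
Spectral gap of Metropolis algorithms for non-smooth distributions under isoperimetry.
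arXiv:2601.21763, 2026.

\bibitem[Metropolis et~al.(1953)]{metropolis:53}
N.~Metropolis, A.~W. Rosenbluth, M.~N. Rosenbluth, A.~H. Teller and E.~Teller.
Equation of state calculations by fast computing machines.
\emph{Journal of Chemical Physics}, 21(6):1087--1092, 1953.

\end{thebibliography}

\end{document}
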